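\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cB}{\overline{\mathbb B}}
\newcommand{\oB}{\overline B}
\newcommand{\T}{\mathbb T}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\toto}{\rightrightarrows}
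\newcommand{\ang}[1]{\langle #1\rangle}

\title{Fr\'echet Multiplier Rules in Set-Valued Optimization\\ with Arbitrary Image Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider set-valued optimization problems with a convex-valued mapping $F:X\toto Y$ having the Aubin property, a closed constraint set and convex preferences. We find all pairs of Banach spaces in which approximate stationarity of such problems is equivalent to a fuzzy multiplier rule of Fr\'echet type: $X$ must be Asplund, and so must at least one of $Y$ and $X^*$. In particular, for a separable $X$, the rule holds with every image space if and only if $X^{**}$ is separable. The obstruction is a single metric tree. As a by-product, a separable Banach space has a separable bidual if and only if it contains no bi-Lipschitz copy of this tree.
\end{abstract}

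\section{Introduction}\label{S1}

Cuong, Kruger and Thao \cite{CKT} used their extremal principle for families of sets \cite{CKT24} to derive multiplier rules for the problem
\begin{equation}\label{P}\tag{$P$}
\text{minimize }\;F(x)\quad\text{subject to }\;x\in\Omega.
\end{equation}
Here and below, $X$ and $Y$ are real Banach spaces, $F:X\toto Y$, $\Omega\subset X$, $\bx\in\Omega$ and $\by\in F(\bx)$. The preference on $Y$ is represented by a nonempty family $\Xi$ of subsets of $Y$, for instance, by closures of level sets. This paper determines in which spaces the Fr\'echet version of these rules is valid.

We work with the following properties from \cite[Sect.~3]{CKT}.

\begin{definition}[Extremality and approximate stationarity]\label{D1}
The triple $\{F,\Omega,\Xi\}$ is
\begin{enumerate}
\item extremal at $(\bx,\by)$ if, for some $\rho>0$, one can find sets $A\in\Xi$ with $d(\by,A)$ arbitrarily small and $F(\Omega\cap B_\rho(\bx))\cap A\cap B_\rho(\by)=\emptyset$;
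\item approximately stationary at $(\bx,\by)$ if, for every $\eps>0$, one can find $\rho\in(0,\eps)$, $A\in\Xi$ and $z_1,z_2\in B_\eps(\bx,\by)$ with $d(z_1,\gph F)<\eps\rho$, $d(z_2,\Omega\times A)<\eps\rho$ and
\[
(\gph F-z_1)\cap(\Omega\times A-z_2)\cap(\rho\B_{X\times Y})=\emptyset.
\]
\end{enumerate}
\end{definition}

The first property implies the second. The basic example is a (local) \emph{Pareto solution} to \eqref{P} with respect to a pointed closed convex cone $\Theta\ne\{0\}$, i.e., a point $(\bx,\by)$ with $F(\Omega\cap B_\rho(\bx))\cap(\by-\Theta)=\{\by\}$ for some $\rho>0$. Set
\[
\Xi_\Theta:=\{y-\Theta\mid y\in Y\}.
\]
The sets $\by-y-\Theta$ with small $y\in\Theta\setminus\{0\}$ show that $\{F,\Omega,\Xi_\Theta\}$ is extremal at every Pareto solution.

We study triples satisfying the following assumption.
\begin{itemize}
\item[$(A)$] The sets $\Omega$ and $\gph F$ are closed, $F$ has the Aubin property at $(\bx,\by)$, and the values of $F$ and the members of $\Xi$ are closed and convex.
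\end{itemize}
Neither $\Omega$ nor $\gph F$ is assumed convex. In particular, $F$ can be any locally Lipschitz single-valued mapping. The multiplier rule in question reads as follows (see Sect.~\ref{S2} for the notation).
\begin{itemize}
\item[$(MR)$] For some $M>0$ and every $\eps>0$, one can find $(x_1,y_1)\in\gph F\cap B_\eps(\bx,\by)$, $x_2\in\Omega\cap B_\eps(\bx)$, $A\in\Xi$, $y_2\in A\cap B_\eps(\by)$ and $y^*\in N^F_A(y_2)+\eps\B_{Y^*}$ with $\|y^*\|=1$ and
\[
0\in D^*_\eps F(x_1,y_1)(y^*)+N^F_\Omega(x_2)\cap(M\B_{X^*})+\eps\B_{X^*}.
\]
\end{itemize}
We write $(MR)_0$ for the formally stronger condition in which the Fr\'echet $\eps$-coderivative $D^*_\eps$ is replaced by the Fr\'echet coderivative $D^{*F}$. The next statement is contained in \cite[Corollary~3.2 and Proposition~3.2]{CKT}; it does not need the convexity assumptions.

\begin{theorem}\label{T0}
Let $X$ and $Y$ be Asplund, and $(A)$ be satisfied. If $\{F,\Omega,\Xi\}$ is approximately stationary at $(\bx,\by)$, then $(MR)_0$ holds.
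\end{theorem}

This theorem, like the earlier Fr\'echet rules in \cite{MTZ,ZN}, is proved by separating sets in $X\times Y$. The Fr\'echet extremal principle is valid only in Asplund spaces \cite{MS}, so the method requires $Y$ to be Asplund. This excludes $C[0,1]$, $L^\infty[0,1]$ and $L^1[0,1]$, the usual image spaces for semi-infinite and state constraints and common commodity spaces in economics.

Two kinds of substitutes are known for general $Y$. One can use larger normal cones, such as the Clarke or approximate ones \cite{ZN,CKT,Iof}. Alternatively, following Mordukhovich and Nghia \cite{MN14}, one can keep Fr\'echet subdifferentials on an Asplund space $X$ and scalarize by a supremum function (see also \cite{MN13,PA}); the errors are then controlled in the weak$^*$ topology of $X^*$. Neither the Clarke rule nor, when $\dim X=\infty$, the weak$^*$ rule characterizes stationarity.

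\begin{example}\label{E1}
Let $\Omega=X=Y$, and $\Xi$ consist of all singletons. If $F$ is a bi-Lipschitz bijection, the triple is nowhere approximately stationary. For $X=\R$ and $F(x)=2x+|x|$, the Clarke normal cone to $\gph F$ at the origin is $\R^2$, so the Clarke rule holds there. For $X=\ell_2$ and $F(x)=x$, the rule with a weak$^*$ neighbourhood of $0$ in place of $\eps\B_{X^*}$ holds everywhere: take for $y^*$ a basis vector with a large index.
\end{example}

Our main result shows that the Asplund property of $Y$ can be traded for that of $X^*$, and that there is no other way to dispense with it.

\begin{theorem}\label{T1}
Let $X$ and $Y\ne\{0\}$ be Banach spaces. The following assertions are equivalent:
\begin{enumerate}
\item $X$ is Asplund, and at least one of the spaces $X^*$ and $Y$ is Asplund;
\item for every triple satisfying $(A)$, approximate stationarity is equivalent to $(MR)$;
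\item for every triple satisfying $(A)$ with $F$ single-valued and Lipschitz near $\bx$, approximate stationarity is equivalent to $(MR)_0$;
\item whenever $F:X\to Y$ is Lipschitz, $\Omega$ is closed, and $\Theta$ is a pointed closed convex cone with nonempty interior, $(MR)$ holds with $\Xi=\Xi_\Theta$ at every Pareto solution to \eqref{P}.
\end{enumerate}
\end{theorem}

Thus, $X$ admits the rule with \emph{all} image spaces exactly when $X$ and $X^*$ are both Asplund. This class contains the reflexive spaces and the spaces with separable bidual, such as the James space. It does not contain the Asplund space $c_0$. The proof also gives a purely metric description of the class.

\begin{theorem}\label{T2}
There is a complete separable $\R$-tree $\T$ such that a Banach space $X$ contains no bi-Lipschitz copy of $\T$ if and only if $X$ and $X^*$ are Asplund. If $X$ is separable, this happens if and only if $X^{**}$ is separable.
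\end{theorem}

\begin{remark}
\begin{enumerate}
\item The Fr\'echet parts of \cite[Corollaries~4.2, 4.3 and 5.1, and Theorem~5.1]{CKT} mention the Asplund property of $X$ only, although they are deduced from statements in which the image space is Asplund too. By Theorem~\ref{T1}, the latter assumption cannot simply be dropped. The rule fails already for an unconstrained problem with $X=c_0$, $Y=C[0,1]$ and the usual order; see Propositions~\ref{P6.1} and \ref{P6.2}.
\item We use only the Fr\'echet statements of \cite{CKT}. The first mapping in Example~\ref{E1} shows that the Clarke estimate in \cite[Lemma~2.1(ii)]{CKT} is not valid.
\item The closest relatives of Theorem~\ref{T2} concern discrete trees. Bourgain \cite{Bou} characterized superreflexivity by binary trees. Baudier, Kalton and Lancien \cite{BKL} embedded the countably branching tree into every separable $X$ such that the Szlenk index of $X$ or $X^*$ exceeds $\omega$, and proved the converse for reflexive $X$; Perreau \cite{Per} proved nonembeddability into the James space. Theorem~\ref{T2} needs no a priori assumption on $X$.
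\end{enumerate}
\end{remark}

The paper is organized as follows. Sect.~\ref{S2} collects notation and standard tools. Sect.~\ref{S3} contains the main step, a nonconvex minimax theorem that takes the place of the extremal principle in $X\times Y$. Multiplier rules are deduced from it in Sect.~\ref{S4} for a single mapping and in Sect.~\ref{S5} for constrained problems with a level-set mapping. Sect.~\ref{S6} constructs the counterexamples and completes the proofs of Theorems~\ref{T1} and \ref{T2}.

\section{Preliminaries}\label{S2}

Products carry the maximum norm. We write $B_\delta(x)$ and $\oB_\delta(x)$ for open and closed balls, $\B_X$ and $\cB_X$ for the unit balls, and $\sigma_K(y):=\sup_{y^*\in K}\ang{y^*,y}$ for the support function of a set $K\subset Y^*$. A Banach space is \emph{Asplund} if continuous convex functions on it are densely Fr\'echet differentiable; equivalently, its separable subspaces have separable duals. The class is stable under isomorphisms and finite products \cite{Phe}.

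For $x\in\Omega$ and $\eps\ge0$, the set of \emph{Fr\'echet $\eps$-normals} \cite{Mor} is
\[
N^\eps_\Omega(x):=\Big\{x^*\in X^*\;\Big|\;\limsup_{\Omega\ni u\to x,\ u\ne x}\frac{\ang{x^*,u-x}}{\|u-x\|}\le\eps\Big\},
\]
and $D^*_\eps F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N^\eps_{\gph F}(x,y)\}$. With $\eps=0$, we get the Fr\'echet normal cone $N^F$ and coderivative $D^{*F}$. For convex sets, $N^F$ is the normal cone of convex analysis. The Fr\'echet subdifferential is denoted by $\partial^F$. If $F$ is single-valued and Lipschitz near $x$, then $D^{*F}F(x,F(x))(y^*)=\partial^F\ang{y^*,F}(x)$.

The \emph{slope} of a real function $f$ on a metric space is
\[
|\nabla f|(z):=\limsup_{z'\to z,\ z'\ne z}\frac{\max\{f(z)-f(z'),0\}}{d(z,z')},
\]
with the value $0$ at isolated points. Given $Z\subset X\times Y$ and $y^*\in Y^*$, we write $|\nabla y^*|_Z$ for the slope of the function $(x,y)\mapsto\ang{y^*,y}$ on $Z$.

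We use the \emph{Aubin property} of $F$ at $(\bx,\by)$ in the following equivalent form: there are $\ell\ge1$ and $\delta>0$ such that
\begin{equation}\label{Aub}
F(x)\cap B_\delta(\by)\subset F(x')+\ell\|x-x'\|\cB_Y\quad\text{for all }x,x'\in B_\delta(\bx).
\end{equation}

The next lemma recalls the Ekeland variational principle, the fuzzy sum rule, the approximate mean value theorem \cite[Theorems~2.26, 2.33 and 3.49]{Mor} and the Br{\o}ndsted--Rockafellar theorem \cite[Theorem~3.17]{Phe}.

\begin{lemma}\label{L2}
Let $a,\lambda>0$.
\begin{enumerate}
\item If $f$ is lower semicontinuous on a complete metric space and $f(z_0)<\inf f+a\lambda$, then there is a $z$ with $d(z,z_0)<\lambda$ and $f(z)\le f(z_0)$ which minimizes $f+a\,d(\cdot,z)$.
\item Let $X$ be Asplund, $\Omega$ be closed, $f$ be Lipschitz near $x\in\Omega$, and $x$ be a local minimizer of $f+a\|\cdot-x\|$ on $\Omega$. Then there are $u_1\in X$ and $u_2\in\Omega$ arbitrarily close to $x$, $x_1^*\in\partial^Ff(u_1)$ and $x_2^*\in N^F_\Omega(u_2)$ with $\|x_1^*+x_2^*\|<2a$.
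\item Let $f$ be a Lipschitz function on an Asplund space, and $u\ne v$. Then there are points $x_k$ converging to a point of the segment $[u,v)$ and $x_k^*\in\partial^Ff(x_k)$ with $\liminf_k\ang{x_k^*,v-u}\ge f(v)-f(u)$.
\item If $A\subset Y$ is closed and convex, $v\in A$, and $\ang{y^*,y-v}\le\lambda^2$ for all $y\in A$, then $d(y^*,N^F_A(v'))\le\lambda$ for some $v'\in A\cap\oB_\lambda(v)$.
\end{enumerate}
\end{lemma}

\section{A Nonconvex Minimax Theorem}\label{S3}

We are going to show that, if each functional from a weak$^*$ compact convex set can be decreased at a certain rate, then all of them can be decreased simultaneously at the same rate.

The Asplund property of $X$ enters through a game in the spirit of Blackwell's approachability \cite{Bla}. A \emph{position} is a triple $(e,r,s)\in X\times\R\times[0,+\infty)$. It is \emph{good} if $\|e\|<r$. A \emph{move} at this position is a pair $(\tau,x^*)\in(0,s]\times\cB_{X^*}$, and the \emph{outcomes} of the move are the positions
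\begin{equation}\label{out}
(e+\tau d,\;r+\tau\ang{x^*,d},\;s-\tau),\qquad d\in2\cB_X.
\end{equation}

\begin{lemma}\label{L3}
Let $X$ be Asplund. One can assign a move to every good position with $s>0$ in such a way that all its outcomes are good, and there is no infinite sequence of good positions in which each term is an outcome of the move assigned to the preceding one.
\end{lemma}

\begin{proof}
Let $W_0$ be the set of good positions with $s=0$. For an ordinal $\alpha>0$, let $W_\alpha$ consist of the elements of $\bigcup_{\beta<\alpha}W_\beta$ and of the positions having a move with all outcomes in this union. These sets stabilize at a set $W$, which contains every position having a move with all outcomes in $W$. It suffices to show that $W$ is the set of all good positions. Indeed, we can then assign to each position a move whose outcomes appear at earlier ordinals.

Let $(e,r,s)\in W$. We claim that $W$ also contains
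\begin{itemize}
\item[(a)] $(e',r',s)$ if $r'\ge r+\|e'-e\|$;
\item[(b)] $(e,r,s')$ if $0\le s'\le s$;
\item[(c)] $(e,r+2\tau,s+\tau)$ if $\tau>0$.
\end{itemize}
We prove (a) and (b) by induction on the least $\alpha$ with $(e,r,s)\in W_\alpha$. The case $\alpha=0$ is clear. Otherwise, let $(\tau,x^*)$ be a move whose outcomes appear earlier. For (a), use the same move. For (b), if $s'\le s-\tau$, apply the induction hypothesis to the outcome $(e,r,s-\tau)$. If $s'>s-\tau$, use the move $(\min\{\tau,s'\},x^*)$: each of its outcomes has the same first two components as an outcome of the original move, and its third component is at most $s-\tau$. Assertion (c) follows from (a) by using the move $(\tau,0)$.

By (b) with $s'=0$, all positions in $W$ are good. Set $f(e,s):=\inf\{r\mid(e,r,s)\in W\}$ for $s\ge0$, and $f(e,s):=\|e\|$ for $s<0$. We have $f(e,0)=\|e\|$. By (a)--(c), $f$ is finite, $1$-Lipschitz in $e$ and $2$-Lipschitz in $s$, and a position belongs to $W$ whenever $r>f(e,s)$. Hence, for every move $(\tau,x^*)$,
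\begin{equation}\label{dpp}
f(e,s)\le\sup_{\|d\|\le2}\big(f(e+\tau d,s-\tau)-\tau\ang{x^*,d}\big).
\end{equation}
Suppose that $s>0$ and $-(x^*,\theta)\in\partial^F(-f)(e,s)$. Then $\|x^*\|\le1$, and the right-hand side of \eqref{dpp} is at most $f(e,s)-\theta\tau+o(\tau)$ as $\tau\downarrow0$. Thus, $\theta\le0$. Lemma~\ref{L2}(iii), applied to $-f$ with $u=(e,s)$ and $v=(e,0)$, now gives $f(e,s)\le f(e,0)=\|e\|$ for all $e\in X$ and $s>0$. Hence, every good position belongs to $W$.
\end{proof}

\begin{theorem}\label{T3}
Let $X$ and $X^*$ be Asplund, $Y$ be Banach, $Z\subset X\times Y$ be closed, $z_0=(x_0,y_0)\in Z$, and $a,\ell,T>0$. Suppose that the sections $Z(x):=\{y\mid(x,y)\in Z\}$ are convex, and
\begin{equation}\label{Lip}
y\in Z(x')+\ell\|x-x'\|\cB_Y\quad\text{for all }(x,y),(x',y')\in Z\cap\oB_T(z_0).
\end{equation}
Let $K\subset\cB_{Y^*}$ be nonempty, convex and weak$^*$ compact. If $|\nabla y^*|_Z(z)\ge a$ for all $y^*\in K$ and $z\in Z\cap B_T(z_0)$, then
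\[
\inf_{(x,y)\in Z\cap\oB_T(z_0)}\ \max_{y^*\in K}\ \ang{y^*,y-y_0}\le-aT.
\]
\end{theorem}

The proof builds finitely many paths in $Z$ such that each $y^*\in K$ decreases along one of them. Their projections on $X$ are kept close to a common curve, which allows us to merge the endpoints. Cutting a small slice off a minimal convex set, as in Step~2, is an idea from the Namioka--Asplund proof of the Ryll-Nardzewski theorem \cite{NA}.

\begin{proof}
Set $\psi(y):=\sigma_K(y-y_0)$. Suppose, to the contrary, that $\psi(y)\ge-bT$ for some $b\in(0,a)$ and all $(x,y)\in Z\cap\oB_T(z_0)$. Fix numbers $b<b_1<c<c_1<a$. Choose $\theta\in(0,1)$ and then $\eps>0$ so that, with $\kappa:=10\ell\eps$,
\begin{equation}\label{const}
c-(1+c)\theta\ge b_1\quad\text{and}\quad(1+c_1)\kappa\le(c_1-c)\theta.
\end{equation}
In particular, $\kappa<\theta$. We write $z=(x,y)$, $z'=(x',y')$, etc. A pair $(z,t)\in Z\times(0,+\infty)$ is called \emph{admissible} if $\|z-z_0\|+t\le T$. The letter $G$ denotes nonempty finite subsets of $K$.

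\smallskip
\emph{Step 1: finitely many functionals.}
We claim that, for every admissible $(z,t)$ and every $G$, there is a $z'\in Z\cap\oB_t(z)$ with $\sigma_G(y'-y)<-c_1t$.

Suppose not. Take $c_2\in(c_1,a)$ and $\lambda>0$ with $\lambda\ln|G|<(c_2-c_1)t$, and set
\[
h(z'):=\lambda\ln\sum_{y^*\in G}\exp\big(\ang{y^*,y'-y}/\lambda\big).
\]
Then $h(z)=\lambda\ln|G|$, and $h(z')\ge\sigma_G(y'-y)\ge-c_1t$ on $Z\cap\oB_t(z)$. By Lemma~\ref{L2}(i), some $z'\in Z\cap B_t(z)$ minimizes $h+c_2\|\cdot-z'\|$ on $Z\cap\oB_t(z)$. The function $h$ is Fr\'echet differentiable on $X\times Y$, and its derivative at $z'$ is $(0,y^*)$ with $y^*$ in the convex hull of $G$. Thus, $y^*\in K$ and $|\nabla y^*|_Z(z')\le c_2<a$, a contradiction.

\smallskip
\emph{Step 2: a minimal set of velocities.}
Set $E:=X\times\R$ and $\pi(x,y):=(x,\psi(y))\in E$. The mapping $\pi$ is $1$-Lipschitz. We identify $x^*\in X^*$ with $(x^*,0)\in E^*$. For an admissible $(z,t)$, define
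\begin{align*}
R(z,t,G)&:=\{z'\in Z\cap\oB_t(z)\mid\sigma_G(y'-y)<-ct\},\\
V(z,t,G)&:=\cl^*\{(\pi(z')-\pi(z))/t\mid z'\in R(z,t,G)\},
\end{align*}
where $\cl^*$ is the weak$^*$ closure in $E^{**}=X^{**}\times\R$. By Step~1, $V(z,t,G)$ is a nonempty weak$^*$ compact subset of $\cB_{E^{**}}$. Let $Q$ be the set of points of $\cB_{E^{**}}$ whose last coordinate is at most $-b_1$.

Consider the weak$^*$ compact convex subsets of $\cB_{E^{**}}$ which contain $Q$ and meet every $V(z,t,G)$. The ball is such a set and, by compactness, so is the intersection of any chain of such sets. By Zorn's lemma, there is a minimal one, $C$.

Since $C$ meets $V(z_0,T,G)$, it has a point whose last coordinate is at least $-b$. Hence, the continuous convex functions $\sigma_Q$ and $\sigma_C$ on $E^*$ satisfy $\sigma_Q(0,1)<\sigma_C(0,1)$. As $E^*$ is Asplund, there is an $e^*\in E^*$ with $\sigma_Q(e^*)<\sigma_C(e^*)$ at which $\sigma_C$ has a Fr\'echet derivative $\bar w\in\cB_{E^{**}}$. Choose an $\alpha>0$ such that
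\[
\sigma_C(e^*+\alpha x^*)\le\sigma_C(e^*)+\alpha\ang{\bar w,x^*}+\alpha\eps\quad\text{for all }x^*\in\cB_{X^*}.
\]
The affine function $g(w):=\sigma_C(e^*)-\ang{w,e^*}$ is nonnegative on $C$, and the last inequality yields
\begin{equation}\label{slice}
\ang{w-\bar w,x^*}\le\eps+g(w)/\alpha\quad\text{for all }w\in C,\ x^*\in\cB_{X^*}.
\end{equation}

Set $\beta:=\min\{\alpha\eps,\sigma_C(e^*)-\sigma_Q(e^*)\}$ and $C':=\{w\in C\mid g(w)\ge\beta\}$. Then $Q\subset C'\ne C$. By minimality, $C'$ is disjoint from some set $V_0:=V(z,t,G_0)$. \emph{From now on, $z$, $t$ and $G_0$ are fixed.} Since $Q\cap V_0=\emptyset$,
\begin{equation}\label{floor}
\psi(y')-\psi(y)>-b_1t\quad\text{for all }z'\in R(z,t,G_0).
\end{equation}
We are going to contradict \eqref{floor}.

\smallskip
\emph{Step 3: regular steps.}
By compactness, $(V_0+U)\cap C'=\emptyset$ for some convex weak$^*$ neighbourhood $U$ of $0$ in $E^{**}$. Given an admissible $(z',\tau)$, a \emph{regular step} of duration $\tau$ from $z'$ consists of an endpoint $z''\in R(z',\tau,G_0)$ and a \emph{label} $w\in C$ with $w-(\pi(z'')-\pi(z'))/\tau\in U$.

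Let $x^*\in\cB_{X^*}$ and $y^*\in K$. Approximating a point $w\in C\cap V(z',\tau,G_0\cup\{y^*\})$ in the weak$^*$ topology, we obtain a regular step satisfying
\begin{gather}
\ang{x^*,(x''-x')/\tau}<\ang{w,x^*}+\eps,\label{stepx}\\
\ang{y^*,y''-y'}<-c\tau.\label{stepy}
\end{gather}
For a fixed step, \eqref{stepy} defines a weak$^*$ open set of functionals $y^*$. Since $K$ is weak$^*$ compact, there is a nonempty \emph{finite} set $S(z',\tau,x^*)$ of regular steps of duration $\tau$ from $z'$ such that all of them satisfy \eqref{stepx} and, for each $y^*\in K$, at least one satisfies \eqref{stepy}.

Consider now a finite chain of consecutive regular steps starting at $z$, with durations $\tau_k$ and labels $w_k$. If $\sum\tau_k=t$, the chain ends in $R(z,t,G_0)$. Hence, $\sum\tau_kw_k/t$ belongs to $C\cap(V_0+U)\subset C\setminus C'$, and therefore $\sum\tau_kg(w_k)<\beta t$. The same estimate holds if $\sum\tau_k<t$, because we can append a regular step of the remaining duration, and $g\ge0$ on $C$. In view of \eqref{slice},
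\begin{equation}\label{chain}
\sum_k\tau_k\ang{w_k-\bar w,x_k^*}\le2\eps t\quad\text{whenever }\sum_k\tau_k\le t\text{ and all }x_k^*\in\cB_{X^*}.
\end{equation}

\smallskip
\emph{Step 4: a finite tree of chains.}
Set $\hat t:=(1-\theta)t$. We construct simultaneously a $1$-Lipschitz piecewise affine curve $\gamma:[0,\hat t]\to X$ with $\gamma(0)=x$ and a rooted tree. Each node $\nu$ carries a time $t_\nu\in[0,\hat t]$, a point $z_\nu=(x_\nu,y_\nu)\in Z\cap\oB_{t_\nu}(z)$ and a good position
\[
p_\nu=(x_\nu-\gamma(t_\nu),\;r_\nu,\;\hat t-t_\nu).
\]
The root carries $0$, $z$ and $(0,\eps t,\hat t)$. If $t_\nu<\hat t$, let $(\tau_\nu,x_\nu^*)$ be the move assigned to $p_\nu$ by Lemma~\ref{L3}. Then $t_\nu+\tau_\nu\le\hat t$, and $(z_\nu,\tau_\nu)$ is admissible.

The construction goes in rounds. At the start of a round, $\gamma$ is defined on some $[0,s]$ with $s<\hat t$, there are finitely many nodes, and those without children, called \emph{pending}, satisfy $t_\nu\le s<t_\nu+\tau_\nu$. Initially, $s=0$ and the root is the only node. Let $s'$ be the least of the numbers $t_\nu+\tau_\nu$ over the pending nodes. By Goldstine's theorem, there is a $u\in\cB_X$ such that
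\begin{equation}\label{lead}
\ang{x_\nu^*,u}>\ang{\bar w,x_\nu^*}-\eps\quad\text{for all pending }\nu.
\end{equation}
Extend $\gamma$ to $[s,s']$ with velocity $u$. To every pending $\nu$ with $t_\nu+\tau_\nu=s'$, attach one child for each step $(z'',w)\in S(z_\nu,\tau_\nu,x_\nu^*)$. The child carries the time $s'$, the point $z''$, and the outcome \eqref{out} of the move $(\tau_\nu,x_\nu^*)$ at $p_\nu$ corresponding to
\[
d:=\frac{x''-x_\nu}{\tau_\nu}-\frac{\gamma(s')-\gamma(t_\nu)}{\tau_\nu}\in2\cB_X.
\]
This position is good and has the required form. The node $\nu$ was pending in all rounds covering $[t_\nu,s']$. Hence, by \eqref{stepx} and \eqref{lead},
\begin{equation}\label{incr}
\ang{x_\nu^*,d}\le\ang{w-\bar w,x_\nu^*}+2\eps.
\end{equation}
If $s'=\hat t$, we stop; all nodes without children then carry the time $\hat t$. Otherwise, a new round starts at $s'$.

Each round adds a node, and each node has finitely many children. If there were infinitely many rounds, K\"onig's lemma would give an infinite branch, which Lemma~\ref{L3} excludes. Thus, the construction stops.

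Let $z^i=(x^i,y^i)$ $(i=1,\dots,m)$ be the points carried by the leaves. Every branch is a chain of regular steps of total duration $\hat t$. Summing \eqref{incr} with the weights $\tau_\nu$ and using \eqref{chain}, we get $r_\nu\le\eps t+2\eps t+2\eps t$ at every leaf. As the positions are good,
\begin{equation}\label{close}
\|x^i-\gamma(\hat t)\|<5\eps t\qquad(i=1,\dots,m).
\end{equation}
Given a $y^*\in K$, we can choose at each node a child satisfying \eqref{stepy}. Therefore,
\begin{equation}\label{cover}
\min_{1\le i\le m}\ang{y^*,y^i-y}<-c\hat t\quad\text{for all }y^*\in K.
\end{equation}

\smallskip
\emph{Step 5: merging the endpoints.}
By \eqref{Lip} and \eqref{close}, there are $v^i\in Z(x^1)$ with $\|v^i-y^i\|\le\kappa t$. Apply the finite-dimensional minimax theorem to the unit simplex in $\R^m$ and the compact convex set $\{(\ang{y^*,v^i-y})_{i=1}^m\mid y^*\in K\}$. In view of \eqref{cover}, it gives a convex combination $y'$ of $v^1,\dots,v^m$ with
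\[
\sigma_K(y'-y)\le-c\hat t+\kappa t.
\]
Since $Z(x^1)$ is convex, $z':=(x^1,y')\in Z$. Moreover, $\|z'-z\|\le\hat t+\kappa t=t-\tau$, where $\tau:=(\theta-\kappa)t>0$. Thus, $(z',\tau)$ is admissible, and Step~1 provides a $z''\in Z\cap\oB_\tau(z')$ with $\sigma_{G_0}(y''-y')<-c_1\tau$. By \eqref{const},
\[
\sigma_{G_0}(y''-y)<-c\hat t+\kappa t-c_1\tau=-ct-\big((c_1-c)\theta-(1+c_1)\kappa\big)t\le-ct.
\]
Hence, $z''\in R(z,t,G_0)$. At the same time,
\[
\psi(y'')-\psi(y)\le\sigma_K(y''-y)\le-c\hat t+\kappa t+\tau=-\big(c-(1+c)\theta\big)t\le-b_1t.
\]
This contradicts \eqref{floor}.
\end{proof}

\section{Set-Valued Optimization: A Single Mapping}\label{S4}

Theorem~\ref{T3} will produce a functional with a small slope. The next lemma converts this into a dual condition, using subdifferential calculus in $X$ only.

\begin{lemma}\label{L4}
Let $X$ be Asplund, $\Omega$ and $\gph F$ be closed, $Z:=\gph F\cap(\Omega\times Y)$, and $F$ have the Aubin property \eqref{Aub} at $z=(x,y)\in Z$ with constant $\ell\ge1$. Suppose that $\|y^*\|=1$ and $|\nabla y^*|_Z(z)<a\le1/2$. Then there are $(x_1,y_1)\in\gph F$ and $x_2\in\Omega$ arbitrarily close to $z$ and $x$, respectively, and
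\[
x_1^*\in D^*_{4a}F(x_1,y_1)(y^*),\quad x_2^*\in N^F_\Omega(x_2)\quad\text{with}\quad\|x_1^*\|\le2\ell,\quad\|x_1^*+x_2^*\|<2a\ell.
\]
If $F$ is single-valued and $\ell$-Lipschitz near $x$, one can take $D^{*F}$ in place of $D^*_{4a}$.
\end{lemma}

\begin{proof}
Take any $r>0$ so small that the Aubin property at $z$ holds with $\delta=2r$, and
\begin{equation}\label{loc}
\ang{y^*,v-y}\ge-a\|(u,v)-z\|\quad\text{for all }(u,v)\in Z\cap\oB_{2r}(z).
\end{equation}
In the single-valued case, $x$ is a local minimizer of $\ang{y^*,F}+a\ell\|\cdot-x\|$ on $\Omega$, and the conclusion follows from Lemma~\ref{L2}(ii).

In the general case, set
\[
q(v):=\ang{y^*,v-y}+2a\|v-y\|,\qquad k(u):=\inf\{q(v)\mid v\in F(u)\cap\oB_r(y)\}.
\]
The function $q$ is $2$-Lipschitz. By \eqref{loc}, $q(v)\ge a\|v-y\|$ on $F(x)\cap\oB_{2r}(y)$. Hence, $k(x)=0$, and the Aubin property gives, for all $u$ near $x$ and $v\in F(u)\cap\oB_r(y)$,
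\[
k(u)\le2\ell\|u-x\|\quad\text{and}\quad q(v)\ge a\|v-y\|-3\ell\|u-x\|.
\]
Consequently, for $u$ near $x$, the infimum defining $k(u)$ can be taken over $F(u)\cap B_{r/2}(y)$. Using the Aubin property again, we see that $k$ is $2\ell$-Lipschitz near $x$.

By \eqref{loc}, $k(u)\ge-a\|u-x\|$ for $u\in\Omega$ near $x$. Lemma~\ref{L2}(ii) gives $u_1\in X$ and $x_2\in\Omega$ arbitrarily close to $x$, $x_1^*\in\partial^Fk(u_1)$ and $x_2^*\in N^F_\Omega(x_2)$ with $\|x_1^*+x_2^*\|<2a$. Note that $\|x_1^*\|\le2\ell$. For all small $s>0$, the infimum of
\[
h(u,v):=q(v)-\ang{x_1^*,u-u_1}+a\|u-u_1\|
\]
over the complete set $\gph F\cap(\oB_s(u_1)\times\oB_r(y))$ equals $k(u_1)$. It is approached at points $(u_1,v)$ with $v\in B_{r/2}(y)$. By Lemma~\ref{L2}(i), some $(x_1,y_1)\in\gph F\cap(B_s(u_1)\times B_r(y))$ minimizes $h+a\|\cdot-(x_1,y_1)\|$ on this set. Hence, for all $(u,v)\in\gph F$ near $(x_1,y_1)$,
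\[
\ang{x_1^*,u-x_1}-\ang{y^*,v-y_1}\le4a\|(u,v)-(x_1,y_1)\|.
\]
Thus, $x_1^*\in D^*_{4a}F(x_1,y_1)(y^*)$. Since $r$ and $s$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\begin{theorem}\label{T4}
Let $X$ and $X^*$ be Asplund, $Y$ be an arbitrary Banach space, and $(A)$ be satisfied. If $\{F,\Omega,\Xi\}$ is approximately stationary at $(\bx,\by)$, then $(MR)$ holds.

If, additionally, $F$ is single-valued and Lipschitz near $\bx$, then $(MR)_0$ holds.
\end{theorem}

\begin{proof}
Let $\ell$ be as in \eqref{Aub}; in the single-valued case, let it also be a Lipschitz constant of $F$ near $\bx$. Take a small $\xi\in(0,1/(64\ell))$. All points chosen below lie within $O(\xi)$ of $\bx$ or $\by$, with constants depending only on $\ell$, so \eqref{Aub} is applicable to them.

Choose $\rho$, $A$, $z_1=(u_1,v_1)$ and $z_2=(u_2,v_2)$ by Definition~\ref{D1}(ii) with $\xi$ in place of $\eps$. Set
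\[
\Omega':=\Omega+u_1-u_2,\quad A':=A+v_1-v_2,\quad Z:=\gph F\cap(\Omega'\times Y),\quad f:=d(\cdot,A').
\]
Then $d(u_1,\Omega')<\xi\rho$, $f(v_1)<\xi\rho$, and $f(y)>0$ for all $(x,y)\in Z\cap B_\rho(z_1)$. Take an $x_0\in\Omega'\cap B_{\xi\rho}(u_1)$. Since $d(z_1,\gph F)<\xi\rho$, property \eqref{Aub} gives a $y_0\in F(x_0)$ with $\|y_0-v_1\|<3\ell\xi\rho$. Thus, $(x_0,y_0)\in Z\cap B_{\rho/2}(z_1)$ and $f(y_0)<4\ell\xi\rho$.

Set $b:=8\ell\xi$. By Lemma~\ref{L2}(i), there is a $\hat z=(\hat x,\hat y)\in Z\cap B_\rho(z_1)$ with $\mu:=f(\hat y)\in(0,4\ell\xi\rho)$ and
\begin{equation}\label{eke}
f(y)-\mu\ge-b\|z-\hat z\|\quad\text{for all }z=(x,y)\in Z.
\end{equation}
Set $\eta:=\min\{\mu/2,\xi^2/4\}$, and consider the weak$^*$ compact convex set
\[
K:=\{y^*\in\cB_{Y^*}\mid\ang{y^*,\hat y-v}\ge\mu-\eta\ \text{ for all }v\in A'\}.
\]
Let $y\in\oB_{\eta/2}(\hat y)$. Then $f(y)>0$ and, by convex separation, there is a unit functional $y^*$ with $\ang{y^*,y-v}\ge f(y)$ for all $v\in A'$. It belongs to $K$ and satisfies $f(y)\le\ang{y^*,y-\hat y}+\mu$. Hence, $K\ne\emptyset$ and, by \eqref{eke},
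\[
\sigma_K(y-\hat y)\ge-b\eta/2\quad\text{for all }(x,y)\in Z\cap\oB_{\eta/2}(\hat z).
\]

The nonempty sections of $Z$ are values of $F$, so they are convex and satisfy \eqref{Lip} near $\hat z$. By Theorem~\ref{T3} with centre $\hat z$, $T=\eta/2$ and $a=2b$, there are $y_0^*\in K$ and $z\in Z\cap B_{\eta/2}(\hat z)$ with $|\nabla y_0^*|_Z(z)<2b$. The definition of $K$ yields $\|y_0^*\|\ge(\mu-\eta)/\mu\ge1/2$. Thus, $y^*:=y_0^*/\|y_0^*\|$ satisfies $|\nabla y^*|_Z(z)<4b$.

Take a $v\in A'$ with $\|\hat y-v\|<\mu+\eta$. For all $y\in A'$, we have
\[
\ang{y_0^*,y-v}=\ang{y_0^*,\hat y-v}-\ang{y_0^*,\hat y-y}\le2\eta,
\]
and therefore $\ang{y^*,y-v}\le\xi^2$. By Lemma~\ref{L2}(iv), $d(y^*,N^F_{A'}(v'))\le\xi$ for some $v'\in A'\cap\oB_\xi(v)$.

Lemma~\ref{L4}, applied at $z$ with the set $\Omega'$ and $a=4b<1/2$, gives $(x_1,y_1)\in\gph F$, $x'\in\Omega'$, $x_1^*\in D^*_{16b}F(x_1,y_1)(y^*)$ and $x_2^*\in N^F_{\Omega'}(x')$ with $\|x_1^*+x_2^*\|<8b\ell$ and $\|x_2^*\|<3\ell$. In the single-valued case, $x_1^*\in D^{*F}F(x_1,y_1)(y^*)$. Set $x_2:=x'-u_1+u_2\in\Omega$ and $y_2:=v'-v_1+v_2\in A$. Then $N^F_\Omega(x_2)=N^F_{\Omega'}(x')$ and $N^F_A(y_2)=N^F_{A'}(v')$. Since $\xi$ is arbitrarily small, the conclusions hold with $M:=3\ell$.
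\end{proof}

The converse needs no restrictions on the spaces.

\begin{proposition}\label{P4}
Let $(A)$ be satisfied. If $(MR)$ holds, then $\{F,\Omega,\Xi\}$ is approximately stationary at $(\bx,\by)$.
\end{proposition}

\begin{proof}
Let $\eps\in(0,1/2)$, and take the objects provided by $(MR)$. There are $x_1^*\in D^*_\eps F(x_1,y_1)(y^*)$, $x_2^*\in N^F_\Omega(x_2)$ and $y_2^*\in N^F_A(y_2)$ with $\|x_1^*+x_2^*\|<\eps$ and $\|y^*-y_2^*\|<\eps$. Choose a unit vector $h\in Y$ with $\ang{y_2^*,h}>1/2$. For a small $\rho\in(0,\eps)$, set $z_1:=(x_1,y_1)$ and $z_2:=(x_2,y_2+10\eps\rho h)$. Any point $(u,v)$ of $(\gph F-z_1)\cap(\Omega\times A-z_2)\cap(\rho\B_{X\times Y})$ would satisfy
\[
\ang{x_1^*,u}-\ang{y^*,v}\le2\eps\rho,\qquad\ang{x_2^*,u}\le\eps\rho,\qquad\ang{y_2^*,v}<-5\eps\rho.
\]
Adding these inequalities gives $\ang{x_1^*+x_2^*,u}+\ang{y_2^*-y^*,v}<-2\eps\rho$, which is impossible. Hence, the conditions in Definition~\ref{D1}(ii) hold with $11\eps$ in place of $\eps$.
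\end{proof}

\section{Set-Valued Optimization: Level Sets and Multiple Mappings}\label{S5}

Consider the constrained problem
\begin{equation}\label{P2}\tag{$\mathcal P$}
\text{minimize }\;F_0(x)\quad\text{subject to }\;F_i(x)\cap A_i\ne\emptyset\ \ (i=1,\dots,n),\quad x\in\Omega,
\end{equation}
where $F_i:X\toto Y_i$, $A_i\subset Y_i$, and the preference on $Y_0$ is given by a level-set mapping $L:Y_0\toto Y_0$. Fix $\bx\in\Omega$, $\by_0\in F_0(\bx)$ and $\by_i\in F_i(\bx)\cap A_i$ $(i=1,\dots,n)$, and set $L^\circ:=L(\by_0)\setminus\{\by_0\}$. The point $(\bx,\by_0)$ is \emph{extremal} for \eqref{P2} if, for some $\rho>0$, one has $F_0(x)\cap L^\circ\cap B_\rho(\by_0)=\emptyset$ for all feasible $x\in B_\rho(\bx)$. We impose conditions (O1) and (O5) of \cite{CKT}:
\begin{equation}\label{O}
\liminf_{L^\circ\ni y\to\by_0}d(\by_0,L(y))=0,\qquad\cl L(y)\subset L^\circ\ \text{ for all }y\in L^\circ.
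\end{equation}
Set $F(x):=F_0(x)\times\dots\times F_n(x)$, $\by:=(\by_0,\dots,\by_n)$ and, for $\delta>0$,
\[
\Xi^\delta:=\{\cl L(y)\times A_1\times\dots\times A_n\mid y\in L^\circ\cap B_\delta(\by_0)\}.
\]

\begin{corollary}\label{C5}
Let $X$ and $X^*$ be Asplund, $Y_0,\dots,Y_n$ be Banach, $\Omega$ be closed, and $A_1,\dots,A_n$ be closed and convex. Let each $F_i$ have a closed graph, convex values and the Aubin property at $(\bx,\by_i)$, and let $L$ have convex values and satisfy \eqref{O}. If $(\bx,\by_0)$ is extremal for \eqref{P2}, then $(MR)$ holds for $\{F,\Omega,\Xi^\delta\}$ for every $\delta>0$.

If all $F_i$ are single-valued and Lipschitz near $\bx$, the normalization and the inclusion in $(MR)$ can be written as
\[
\sum_{i=0}^n\|y_i^*\|=1,\qquad0\in\partial^F\Big(\sum_{i=0}^n\ang{y_i^*,F_i}\Big)(x_1)+N^F_\Omega(x_2)\cap(M\B_{X^*})+\eps\B_{X^*}.
\]
\end{corollary}

\begin{proof}
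The triple satisfies $(A)$. By the second condition in \eqref{O}, no member of $\Xi^\delta$ meets $F(\Omega\cap B_\rho(\bx))\cap B_\rho(\by)$. By the first, $\Xi^\delta$ has members arbitrarily close to $\by$. Thus, the triple is extremal at $(\bx,\by)$, and Theorem~\ref{T4} applies.
\end{proof}

\section{Necessity of the Assumptions on the Spaces}\label{S6}

We first define the tree $\T$. For every integer $k\ge2$, choose a \emph{parent} $p(k)\in\{1,\dots,k-1\}$ and a rational $\lambda_k>0$ so that each pair $(j,\lambda)$ with $j\in\N$ and rational $\lambda>0$ occurs as $(p(k),\lambda_k)$ infinitely often. We write $j\preceq k$, and call $j$ an \emph{ancestor} of $k$, if $j$ is one of $k,p(k),p(p(k)),\dots,1$. The notation $j\prec k$ excludes $j=k$. The symbol $[j\preceq k]$ equals $1$ if $j\preceq k$, and $0$ otherwise.

With $(e_k)$ the standard basis of $\ell_1$, set
\[
a_1:=0,\qquad a_k:=a_{p(k)}+\lambda_ke_{p(k)},\qquad I_k:=a_k+\R_+e_k,\qquad\T:=\cl\bigcup_{k\in\N}I_k\subset\ell_1.
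\]
The points of $I_k$ are nonnegative and supported on the ancestors of $k$. The ray $I_k$ is attached to $I_1\cup\dots\cup I_{k-1}$ at $a_k$, and distances between these two sets are measured through $a_k$. Hence, $\T$ is a complete separable $\R$-tree. Complete $\R$-trees are hyperconvex \cite{Kir}. Therefore, a Lipschitz mapping into $\T$ from a subset of a metric space has a Lipschitz extension to the whole space \cite{AP}.

The next lemma is a reindexing of Stegall's construction \cite{Ste}, which was used for metric embeddings of diamond graphs by Ostrovskii \cite{Ost}.

\begin{lemma}\label{L6}
Let a Banach space $W$ be not Asplund, and $\eta\in(0,1)$. Then there are $w_k\in2\cB_W$ and $w_k^*\in\cB_{W^*}$ $(k\in\N)$ with $\big|\ang{w_k^*,w_j}-[j\preceq k]\big|\le\eta$ for all $j,k$.
\end{lemma}

\begin{proof}
The space $W$ has a separable subspace with a nonseparable dual. By \cite[Theorem~1]{Ste} and the Hahn--Banach theorem, there are vectors $v_s\in W$ of norm less than $1+\eta$, indexed by finite binary words, and unit functionals $v_\omega^*$, indexed by infinite binary words, with the following property: $\ang{v_\omega^*,v_s}$ is within $\eta$ of $1$ if $\omega$ begins with $s$, and within $\eta$ of $0$ otherwise.

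Let $s(1)$ be the empty word, and $s(k)$ be $s(p(k))$ followed by $k$ zeros and a one. Let $\omega(k)$ be $s(k)$ followed by infinitely many zeros. Then $\omega(k)$ begins with $s(j)$ if and only if $j\preceq k$. Set $w_k:=v_{s(k)}$ and $w_k^*:=v^*_{\omega(k)}$.
\end{proof}

\begin{proposition}\label{P6.1}
If $X$ or $X^*$ is not Asplund, then $\T$ admits a bi-Lipschitz embedding into $X$.
\end{proposition}

\begin{proof}
Up to isomorphism, $X=H\times\R$, where $H$ or $H^*$ is not Asplund. We first find $u_j\in2\cB_H$ $(j\in\N)$ such that, whenever $1\ne k\preceq l$, some $f\in4\cB_{H^*}$ satisfies
\begin{equation}\label{sep}
|\ang{f,u_j}-1|\le\tfrac18\ \text{ if }k\preceq j\preceq l,\qquad|\ang{f,u_j}|\le\tfrac18\ \text{ if }k\not\preceq j.
\end{equation}

\emph{Case 1: $H$ is not Asplund.} Apply Lemma~\ref{L6} with $W=H$ and $\eta=1/32$. Take $u_j:=w_j$ and $f:=w_l^*-w_{p(k)}^*$.

\emph{Case 2: $H^*$ is not Asplund.} Apply Lemma~\ref{L6} with $W=H^*$ and $\eta=1/32$, so that $w_k\in H^*$ and $w_k^*\in H^{**}$. Set $m(1):=1$ and $u_1:=0$, and proceed by recursion. For $k\ge2$, the index $m(p(k))$ is the parent of infinitely many indices. By the Bolzano--Weierstrass theorem in $\R^{k-1}$, we can choose two of them, $m(k)\ne n(k)$, different from all previously chosen indices and such that
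\[
f_k:=w_{m(k)}-w_{n(k)}\quad\text{satisfies}\quad|\ang{f_k,u_j}|\le\tfrac18\ \text{ for all }j<k.
\]
By Goldstine's theorem, choose a $u_k\in\cB_H$ with $|\ang{w^*_{m(k)}-u_k,f_i}|\le1/16$ for $i=2,\dots,k$.

The ancestors of $m(j)$ are exactly the indices $m(i)$ with $i\preceq j$. Hence, $\ang{w^*_{m(j)},f_k}$ is within $1/16$ of $[k\preceq j]$. It follows that $\big|\ang{f_k,u_j}-[k\preceq j]\big|\le1/8$ for $j\ge k$, and this is true for $j<k$ by construction. Thus, $f:=f_k$ satisfies \eqref{sep}.

In both cases, define a bounded linear operator $\iota:\ell_1\to H\times\R$ by $\iota\zeta:=\sum_i\zeta_i(u_i,1)$; this is a continuous form of the embeddings in \cite{Bou,BKL}. Let $\zeta\in I_l$, $\zeta'\in I_{l'}$, and $j$ be the greatest common ancestor of $l$ and $l'$. Then, for some $t\in\R$,
\[
\zeta-\zeta'=te_j+\sum_{j\prec i\preceq l}\zeta_ie_i-\sum_{j\prec i\preceq l'}\zeta'_ie_i.
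\]
Denote the norms of the two sums by $\alpha$ and $\alpha'$. Set $N:=\|\zeta-\zeta'\|=|t|+\alpha+\alpha'$ and $D:=\|\iota\zeta-\iota\zeta'\|$. If $l\ne j$, take $k\preceq l$ with $p(k)=j$. Then \eqref{sep} gives $\alpha\le4D+N/8$. This is trivially true if $l=j$, and the same estimate holds for $\alpha'$. The last coordinate of $\iota$ gives $|t+\alpha-\alpha'|\le D$. Hence,
\[
N\le D+2(\alpha+\alpha')\le17D+N/2,
\]
i.e., $N\le34D$. By continuity, $\iota$ is bi-Lipschitz on $\T$.
\end{proof}

\begin{proposition}\label{P6.2}
Let $\iota:\T\to X$ be a bi-Lipschitz embedding, $\bx:=\iota(0)$, and $Y$ be not Asplund. Then there are a Lipschitz mapping $F:X\to Y$ and a pointed closed convex cone $\Theta\subset Y$ with nonempty interior such that
\[
F(\bx)=0,\qquad F(x)\notin-\Theta\ \text{ for all }x\ne\bx,
\]
and $(MR)$ fails for $\{F,X,\Xi_\Theta\}$ at $(\bx,0)$. If $Y=C[0,1]$, one can take for $\Theta$ the cone of nonnegative functions.
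\end{proposition}

\begin{proof}
Apply Lemma~\ref{L6} with $W=Y$ and $\eta=1/50$. Let $K$ be the sum of $\eta\cB_{Y^*}$ and the weak$^*$ closed convex hull of $\{w_l^*\mid l\in\N\}$. Then $K\subset2\cB_{Y^*}$ is convex and weak$^*$ compact. For all $y^*\in K$ and $k\ne k'$ with $p(k)=p(k')$, we have
\begin{equation}\label{K}
\ang{y^*,w_1}\ge1-3\eta,\qquad\ang{y^*,w_k+w_{k'}}\le1+6\eta.
\end{equation}
The closed convex cone $\Theta:=\{y\mid\ang{y^*,y}\ge0\text{ for all }y^*\in K\}$ has $w_1$ as an interior point. It is pointed because $K$ has nonempty interior. Since $0\notin K$, the cone $\R_+K$ is weak$^*$ closed, so it is the positive dual cone of $\Theta$. Hence, it contains all normals to members of $\Xi_\Theta$.

Define a bounded linear operator $S:\ell_1\to Y$ by $Se_k:=w_k-\frac34w_1$. If $k\preceq l$, then $\ang{w_l^*,Se_k}\ge1/8$. Therefore,
\begin{equation}\label{up}
\sigma_K(S\zeta)\ge\|\zeta\|/8\quad\text{for all }\zeta\in\T.
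\end{equation}
On the other hand, for $y^*$, $k$ and $k'$ as in \eqref{K},
\begin{equation}\label{down}
\min\{\ang{y^*,Se_k},\ang{y^*,Se_{k'}}\}\le\tfrac12(1+6\eta)-\tfrac34(1-3\eta)\le-\tfrac18.
\end{equation}

The set $D:=\iota(\T)$ is closed. Extend $\iota^{-1}$ to a Lipschitz mapping $\Phi:X\to\T$, let $\ell_0$ be a Lipschitz constant of $S\circ\Phi$, and set
\[
F(x):=S\Phi(x)+(4\ell_0+2)\,d(x,D)\,w_1.
\]
Then $F(\bx)=0$. By \eqref{K} and \eqref{up}, $\sigma_K(F(x))\ge\|\Phi(x)\|/8+d(x,D)>0$ for $x\ne\bx$. Thus, $F(x)\notin-\Theta$ for such $x$.

Let $\ell\ge1$ be a Lipschitz constant of both $F$ and $\iota$. We claim that
\begin{equation}\label{steep}
|\nabla\ang{y^*,F}|(x)\ge1/(8\ell)\quad\text{for all }x\in X,\ y^*\in K.
\end{equation}
Outside $D$, the function $d(\cdot,D)$ has slope $1$. Since $\ang{y^*,w_1}\ge1/2$, the slope in \eqref{steep} is at least $(4\ell_0+2)/2-2\ell_0=1$ there. Now let $x=\iota(\zeta)$ with $\zeta\in\T$, and $t>0$. By the construction of $\T$, there are $k\ne k'$ with $p(k)=p(k')$, $a_k=a_{k'}$ and $\|a_k-\zeta\|<t^2$. By \eqref{down}, one of the points $x'=\iota(a_k+te_k)$ and $x'=\iota(a_k+te_{k'})$ satisfies
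\[
\ang{y^*,F(x')-F(x)}\le-t/8+2\|S\|t^2,\qquad\|x'-x\|\le\ell(t+t^2).
\]
Letting $t\downarrow0$ proves \eqref{steep}.

Suppose that $(MR)$ holds, and take $\eps\in(0,1/2)$. As $\Omega=X$, the set $D^*_\eps F(x_1,F(x_1))(y^*)$ meets $\eps\B_{X^*}$. Hence, $|\nabla\ang{y^*,F}|(x_1)\le\eps+\eps\ell$. The unit functional $y^*$ is within $\eps$ of $\lambda K$ for some $\lambda\ge0$, and necessarily $\lambda\ge1/4$. By \eqref{steep}, $|\nabla\ang{y^*,F}|(x_1)\ge1/(32\ell)-\eps\ell$. The two estimates are incompatible for small $\eps$.

Finally, let $Y=C[0,1]$. Choose nondegenerate closed intervals $J_k$, with $J_1=[0,1]$, so that, for each $j$, the intervals $J_k$ with $p(k)=j$ have pairwise disjoint open neighbourhoods $O_k\subset J_j$. Set $w_1\equiv1$. For $k\ge2$, let $w_k:[0,1]\to[0,1]$ be continuous, equal to $1$ on $J_k$ and to $0$ outside $O_k$. Let $w_l^*$ be the evaluation at a point of $J_l$, and $K$ be the set of all probability measures. Then \eqref{K}--\eqref{down} hold, $\Theta$ is the cone of nonnegative functions, and the rest of the argument is unchanged.
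\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Assertion (i) implies (ii) and (iii) by Theorem~\ref{T0} (if $Y$ is Asplund), Theorem~\ref{T4} (if $X^*$ is Asplund) and Proposition~\ref{P4}. Each of (ii) and (iii) implies (iv), because Pareto solutions give extremal triples.

Suppose that (i) fails. If neither $X^*$ nor $Y$ is Asplund, then (iv) fails by Propositions~\ref{P6.1} and \ref{P6.2}. It remains to consider the case when $X$ is not Asplund. Here we use the standard argument with a rough norm; cf.\ \cite[Sect.~2.2]{Mor}. By \cite[Theorem~I.5.3]{DGZ}, there are an equivalent norm $q$ on $X$ and a $c>0$ such that
\[
\limsup_{h\to0}\frac{q(x+h)+q(x-h)-2q(x)}{\|h\|}\ge c\quad\text{for all }x\in X.
\]
Choose unit vectors $y_0\in Y$ and $y_0^*\in Y^*$ with $\ang{y_0^*,y_0}=1$, and set
\[
F(x):=-q(x)y_0,\qquad\Omega:=\{0\},\qquad\Theta:=\{y\mid\ang{y_0^*,y}\ge\|y\|/2\}.
\]
The cone $\Theta$ is pointed, closed and convex, and contains $\oB_{1/3}(y_0)$. The point $(0,0)$ is a Pareto solution. Let $\ell\ge1$ be a Lipschitz constant of $F$. If $(MR)$ held, its functional $y^*$ would satisfy $\lambda:=\ang{y^*,y_0}\ge(1-\eps)/3-\eps$. Moreover, for some $x^*\in X^*$, we would have
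\[
\ang{x^*,h}+\lambda\big(q(x_1+h)-q(x_1)\big)\le\eps\ell\|h\|+o(\|h\|).
\]
Adding these inequalities for $h$ and $-h$ gives $\lambda c\le2\eps\ell$, which is false for small $\eps$. Thus, (iv) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
If $X$ or $X^*$ is not Asplund, then $\T$ embeds into $X$ by Proposition~\ref{P6.1}. If both are Asplund, it does not embed, since otherwise Proposition~\ref{P6.2} with $Y=C[0,1]$ would contradict Theorem~\ref{T4}. For the last assertion, recall that a separable space is Asplund if and only if its dual is separable, and apply this to $X$ and $X^*$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item If $Y$ is not Asplund, neither convexity assumption in $(A)$ can be omitted from Theorem~\ref{T4}, even for $X=\{0\}$. Write $Y\cong H\times\R$, and let $S$ be the hypograph of a rough norm on $H$. Arguing as in the proof of Theorem~\ref{T1}, one sees that $S$ has no unit $\eps$-normals when $\eps$ is small. Now take either $F(0):=\{0\}$ with $\Xi$ consisting of the translates of $S$, or $F(0):=S$ with $\Xi$ consisting of the singletons. Both triples are extremal at $(0,0)$ and violate $(MR)$.
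\item For set-valued $F$ and non-Asplund $Y$, Theorem~\ref{T4} gives $(MR)$. Whether $(MR)_0$ holds in this case is not settled here.
\end{enumerate}
\end{remark}

\end{document}
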